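\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}(\hat\tau)}}

\title{The Power of Local Differential Privacy under Voter Deletion --\\ A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a pre-election poll is protected by local differential privacy (LDP), an attacker who deletes voters has to choose them from noisy reports. How many deletions are then needed? Tao, Chen, Xu and Shi showed that for large plurality elections satisfying a sign condition, the answer is the value of one linear program, whatever winning probability the attacker demands. We give a one-page proof of this theorem. The key step is to average an optimal attack over all outcomes of the poll, which yields an almost feasible point of the program. The same proof gives the formula for every LDP mechanism and almost every vector of vote shares. A two-candidate example shows that some exceptions must remain.
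\end{abstract}

\section{Introduction}
This paper concerns the cost of controlling an election whose polls are privatized. The model is due to \citet{tao} and has three parts.
\begin{itemize}
\item \emph{Election setting:} Plurality is used, and a tie for the top score counts as a win.
\item \emph{LDP mechanism:} Each voter publishes one randomized report of their favorite candidate, and later votes truthfully.
\item \emph{Attack model:} The attacker sees the reports and deletes as few voters as possible, so that a designated candidate wins with probability at least $\xi$.
\end{itemize}

\noindent\textbf{Measuring the effect of privacy.}
Tao et al.\ divide the expected number of deletions by the number that a fully informed attacker needs. They call this ratio the power of LDP (PoLDP), and its limit for large electorates APoLDP. Their main theorem, restated here as Theorem~\ref{thm:main}, computes APoLDP by a linear program.

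\smallskip
\noindent\textbf{Our contributions.}
We give a short, self-contained proof of that theorem under its original hypothesis. The only earlier proof we know is the one in the arXiv version of \citet{tao}, which takes six lemmas and three claims. It uses Chernoff bounds to place the cost of each poll outcome between two perturbed integer programs, and relaxes these programs. It then carries out two sensitivity analyses, one to remove the perturbation and one to replace the poll outcome by its mean.

Our proof uses a single fixed program and rests on two observations. First, if we count the voters who \emph{remain}, the winning constraints become homogeneous. The sign condition then implies at once that either zero is the only feasible point or some point gives a strict win. Second, the expected cost of an attack depends only on its average, and this average satisfies the capacity constraints of the fixed program exactly. Programs for different poll outcomes therefore never have to be compared. Beyond these observations we need one variance computation and the inequalities of Jensen and Markov.

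The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:property}, which the proof does not use, shows that the sign condition can be weakened considerably but cannot be dropped.

\smallskip
\noindent\textbf{Related works.}
Randomized response goes back to \citet{warner}, and the local model of privacy was formalized by \citet{klnrs}. Control by deleting voters was introduced by \citet{btt}. \citet{xia} studied how many vote operations are needed to change a large random election. More recently, \citet{kmvs} used linear programs to analyze attacks on a continuum of voters with known preferences, and \citet{hmsv} bounded the margin of victory needed to publish a winner privately.

The model, the program and the statement of Theorem~\ref{thm:main} belong to Tao et al., as does the idea of comparing true scores with the scores predicted by Bayes' rule. Our two main devices are also classical. Bounding an adaptive policy through its expected decisions is standard in revenue management \citep{gvr} and stochastic packing \citep{dgv}. Mixing an optimal point with a strictly feasible one is the usual way to apply the condition of \citet{slater}; see also \citet{robinson}. What we add is the reduction of the theorem to these devices. No result of these papers is used in our proofs.

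\section{Preliminary}
There are $m\ge2$ candidates $C_1,\dots,C_m$ and $n$ voters. Voter $\ell$ has a fixed \emph{true type} $t_\ell\in\{1,\dots,m\}$, the index of the candidate that the voter supports. Exactly $n\lambda_i$ voters have true type $i$. The shares $\lambda_i>0$ are fixed, and $n\to\infty$ through values for which all $n\lambda_i$ are integers. We denote this voting system by $\cS$. Vectors are compared coordinatewise, and $|z|=\sum_j|z_j|$.

\smallskip
\noindent\textbf{Design Matrix:}
The mechanism $\cR$ gives the voters independent \emph{reported types} $r_\ell\in\{1,\dots,m\}$. A voter of true type $i$ reports $j$ with probability $p_{ji}$. The mechanism is $\epsilon$-LDP if $p_{ji}\le e^\epsilon p_{jk}$ for all $i,j,k$. For example, \emph{randomized response} has $p_{ii}=e^\epsilon/(m-1+e^\epsilon)$, and $p_{ji}=1/(m-1+e^\epsilon)$ for $j\ne i$.

\smallskip
\noindent\textbf{From Reported Type to True Type:}
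Let $N_j=n\tau_j$ be the number of voters who report $j$. A value of the random vector $\tau$ is a \emph{realization}. Put
\[
\hat\tau_j=\E\tau_j=\sum_i p_{ji}\lambda_i,\qquad
q_{ij}=\frac{p_{ji}\lambda_i}{\hat\tau_j},\qquad Q=(q_{ij}).
\]
For $Q$ to be defined, every $\hat\tau_j$ must be positive, and we assume this throughout. Each column of $Q$ sums to $1$, and $Q\hat\tau=\lambda$.

\section{Formal Definition of PoLDP}
The designated candidate is $C_1$, and $\lambda_1<\lambda_{\max}=\max_i\lambda_i$. An attacker who knows the true types pays
\[
f(\cS)=\sum_{i=2}^m\max\{0,n\lambda_i-n\lambda_1\}>0 .
\]
Under LDP, the attacker observes $\tau$ and chooses integers $0\le x_j\le N_j$. For each $j$, a uniformly random set of $x_j$ voters with report $j$ is deleted. Let $\Gamma_i$ be the number of remaining voters of true type $i$. Then $C_1$ wins exactly when its \emph{margin}
\[
M=\min_{i\ge2}(\Gamma_1-\Gamma_i)
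\]
is nonnegative.

\begin{definition}[\citealp{tao}]
Let $f(\cS,\cR,\xi:\tau)$ be the least $|x|$ among the choices with $\Pr[M\ge0\mid\tau]\ge\xi$. Let $f(\cS,\cR,\xi)$ be its expectation over $\tau$. Then
\[
\mathrm{PoLDP}(\cS,\cR,\xi)=\frac{f(\cS,\cR,\xi)}{f(\cS)},\qquad
\mathrm{APoLDP}(\cS,\cR,\xi)=\lim_{n\to\infty}\mathrm{PoLDP}(\cS,\cR,\xi).
\]
\end{definition}

Deleting everybody produces a tie, so $f(\cS,\cR,\xi:\tau)\le n$. We abbreviate $f(\cS,\cR,\xi)$ to $f_n$.

\section{Computing APoLDP}\label{sec:main}
The program $\mathrm{LP}(\hat\tau)$ has real variables $x_1,\dots,x_m$ and reads
\[
\min\ \sum_jx_j\quad\text{s.t.}\quad 0\le x\le n\hat\tau,\qquad
(n\lambda-Qx)_1\ge(n\lambda-Qx)_i\quad\forall\,i\ge2 .
\]

\begin{theorem}[{\citealp[Theorem~1]{tao}}]\label{thm:main}
Suppose that for each $j$, the numbers $q_{ij}-q_{1j}$ with $2\le i\le m$ are all positive or all negative. Then for every $\xi\in(0,1)$,
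\begin{equation}\label{eq:main}
\mathrm{APoLDP}(\cS,\cR,\xi)=\frac{\OPT}{\sum_{i=2}^m\max\{0,n\lambda_i-n\lambda_1\}} .
\end{equation}
\end{theorem}

The proof is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:margin} restates the problem in terms of the remaining voters and estimates their margin.
\item Sections~\ref{sec:lower} and~\ref{sec:upper} bound $f_n$ from below and from above, without using the sign condition.
\item Section~\ref{sec:strict} uses the sign condition to match the two bounds.
\end{itemize}

\subsection{The Margin of the Remaining Voters}\label{sec:margin}
Define
\[
g(z)=\min_{i\ge2}\bigl((Qz)_1-(Qz)_i\bigr),\qquad B=\{z:0\le z\le\hat\tau\},\qquad
v=\max\{|z|:z\in B,\ g(z)\ge0\}.
\]
As a minimum of finitely many linear forms, $g$ is continuous, concave and positively homogeneous. The maximum defining $v$ is taken over a compact set containing $0$, so it is attained. Since $Q\hat\tau=\lambda$, the substitution $x=n(\hat\tau-z)$ turns $n\lambda-Qx$ into $nQz$. Hence $\OPT=n(1-v)$, and \eqref{eq:main} is equivalent to
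\[
f_n/n\to1-v .
\]

An \emph{attack} is an integer vector $y=y(\tau)$ with $0\le y\le n\tau$, where $y_j=N_j-x_j$ is the number of voters with report $j$ who remain. Its cost is $n-|y|$.

\begin{lemma}\label{lem:margin}
Every attack satisfies $\E|M-g(y)|\le m^2\sqrt n$.
\end{lemma}
\begin{proof}
Let $N_{ij}$ voters have true type $i$ and report $j$, and let $K_{ij}$ of them remain. The variable
\[
S_{ij}=N_{ij}-q_{ij}N_j=\sum_{\ell=1}^n\bigl(\mathbf 1[t_\ell=i]-q_{ij}\bigr)\mathbf 1[r_\ell=j]
\]
has mean $np_{ji}\lambda_i-nq_{ij}\hat\tau_j=0$. Its $n$ terms are independent, each with variance at most $1/4$. So $\E S_{ij}^2\le n/4$.

Condition on all the reports, which fixes $y$. Then $K_{ij}$ is hypergeometric, with mean $(y_j/N_j)N_{ij}$ and variance at most $y_j/4$; here $0/0$ is read as $0$. Thus $K_{ij}-q_{ij}y_j$ has conditional mean $(y_j/N_j)S_{ij}$. As $y_j\le N_j\le n$, removing the conditioning gives
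\[
\E(K_{ij}-q_{ij}y_j)^2\le n/4+\E S_{ij}^2\le n .
\]
Finally, $|M-g(y)|\le|\Gamma-Qy|\le\sum_{i,j}|K_{ij}-q_{ij}y_j|$, and each of these $m^2$ terms has expectation at most $\sqrt n$.
\end{proof}

\subsection{Lower Bounding $f_n$ through Averaging}\label{sec:lower}
\begin{lemma}\label{lem:lower}
$\liminf f_n/n\ge1-v$.
\end{lemma}
\begin{proof}
Let $y$ be an attack that is optimal at every realization, and put $\bar z_n=\E y/n$. Then $f_n/n=1-|\bar z_n|$. Taking expectations in $0\le y\le n\tau$ shows that $\bar z_n\in B$.

At every realization,
\[
\xi\,g(y)\ge-\E\bigl[\,|M-g(y)|\bigm|\tau\bigr].
\]
This is trivial if $g(y)\ge0$. Otherwise it holds because $|M-g(y)|\ge-g(y)$ on the event $M\ge0$, which has conditional probability at least $\xi$. Jensen's inequality and Lemma~\ref{lem:margin} now give
\begin{equation}\label{eq:avg}
g(\bar z_n)\ge\frac{\E g(y)}{n}\ge-\frac{m^2}{\xi\sqrt n}.
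\end{equation}
So every limit point $z$ of $(\bar z_n)$ in the compact set $B$ has $g(z)\ge0$, and hence $|z|\le v$. It follows that $\limsup|\bar z_n|\le v$.
\end{proof}

\subsection{Upper Bounding $f_n$ through Proportional Deletion}\label{sec:upper}
\begin{lemma}\label{lem:upper}
If $z\in B$ and $g(z)>0$, then $\limsup f_n/n\le1-|z|$.
\end{lemma}
\begin{proof}
Use the attack $y_j=\lfloor N_jz_j/\hat\tau_j\rfloor$. By the weak law of large numbers, $y/n\to z$ in probability. Since $|y|\le n$, we also have $\E|y|/n\to|z|$. By Lemma~\ref{lem:margin}, $M/n\to g(z)>0$ in probability, so $\Pr[M<0]\to0$.

By Markov's inequality, the realizations with $\Pr[M<0\mid\tau]>1-\xi$ have total probability at most $\Pr[M<0]/(1-\xi)$. At these realizations the optimal cost is at most $n$, and at all others it is at most $n-|y|$. Therefore
\[
\frac{f_n}{n}\le1-\frac{\E|y|}{n}+\frac{\Pr[M<0]}{1-\xi}\longrightarrow1-|z|.\qedhere
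\]
\end{proof}

\subsection{Strict Feasibility---the Role of the Sign Condition}\label{sec:strict}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sign condition implies that
\begin{equation}\label{eq:alt}
v=0,\quad\text{or}\quad g(u)>0\ \text{for some }u\in B .
\end{equation}
Indeed, if some column $j$ has $q_{1j}>q_{ij}$ for all $i\ge2$, take $u_j=\hat\tau_j$ and let the other coordinates of $u$ be $0$. Otherwise $q_{1j}<q_{2j}$ for every $j$. Then $g(z)<0$ for every nonzero $z\in B$, so $v=0$.

By Lemma~\ref{lem:lower}, it remains to show that $\limsup f_n/n\le1-v$. If $v=0$, this follows from $f_n\le n$. Otherwise take $u$ from \eqref{eq:alt}, and let $z^*$ attain $v$. For $0<\eta<1$, the point $z=(1-\eta)z^*+\eta u$ lies in $B$, and $g(z)\ge\eta g(u)>0$ by concavity. Lemma~\ref{lem:upper} gives $\limsup f_n/n\le1-|z|\le1-(1-\eta)v$. Now let $\eta\to0$.
\end{proof}

\section{Property of APoLDP}\label{sec:property}
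We now ask how far \eqref{eq:main} extends beyond the sign condition.

\subsection{Two Candidates}
For $m=2$ and randomized response, the sign condition fails only when $e^\epsilon=\lambda_2/\lambda_1$. Tao et al.\ state without proof that their estimates extend to this case. In fact the formula breaks down there.

\begin{proposition}\label{prop:tie}
Let $m=2$, let $\cR$ be randomized response with $e^\epsilon=\lambda_2/\lambda_1$, and let $1/2<\xi<1$. Then \eqref{eq:main} is false.
\end{proposition}
\begin{proof}
Here $q_{11}=q_{21}=1/2$ and $c=q_{22}-q_{12}>0$, so $g(z)=-cz_2$ and $v=\hat\tau_1$. Suppose that \eqref{eq:main} holds, and let $y$ be an optimal attack. By \eqref{eq:avg}, $\E y_2=o(n)$. Since $\E|y|=n\hat\tau_1+o(n)$, the number $x_1=N_1-y_1\ge0$ has $\E x_1=o(n)$. In the notation of Lemma~\ref{lem:margin}, put
\[
U=(N_{11}-K_{11})-x_1/2,\qquad W=K_{12}-q_{12}y_2 .
\]
Then $M=2(K_{11}+K_{12})-y_1-y_2=2(S_{11}-U+W)-cy_2$.

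Given the reports, $U$ and $W$ have means $(x_1/N_1)S_{11}$ and $(y_2/N_2)S_{12}$, and variances at most $x_1/4$ and $y_2/4$. Both $x_1/N_1$ and $y_2/N_2$ tend to $0$ in probability, and $\E S_{1j}^2\le n/4$. By Chebyshev's inequality, $U/\sqrt n$ and $W/\sqrt n$ therefore tend to $0$ in probability. By the central limit theorem, $S_{11}/\sqrt n$ converges to a centered normal law with variance $\frac14\sum_i\lambda_ip_{1i}(1-p_{1i})>0$. As $cy_2\ge0$, we get $\limsup\Pr[M\ge0]\le1/2$. This contradicts $\Pr[M\ge0]\ge\xi$.
\end{proof}

\subsection{Multiple Candidates}
With more candidates the sign condition is restrictive. For randomized response with $\lambda_2<\lambda_1<\lambda_3$, it fails for every $\epsilon>0$, because $q_{23}<q_{13}<q_{33}$. Our proof, however, uses only \eqref{eq:alt}.

Privacy and $\hat\tau_j>0$ imply that every $p_{ji}$ is positive. So we may define
\[
h_i(s)=\sum_jp_{ji}s_j,\qquad
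\rho=\min_{s\ge0,\ |s|=1}\ \max_{i\ge2}\frac{\lambda_ih_i(s)}{h_1(s)} .
\]

\begin{theorem}\label{thm:generic}
If $\lambda_1\ne\rho$, then \eqref{eq:main} holds for every $\xi\in(0,1)$. In particular, it holds for randomized response whenever $\epsilon\ne\ln(\lambda_{\max}/\lambda_1)$.
\end{theorem}
\begin{proof}
For $s\ge0$ with $|s|=1$, the point $z_j=\hat\tau_js_j$ lies in $B$ and has $(Qz)_i=\lambda_ih_i(s)$. If $\lambda_1>\rho$, a minimizing $s$ gives $g(z)>0$. If $\lambda_1<\rho$, every $s$ gives $g(z)<0$. Each nonzero point of $B$ is a positive multiple of such a $z$, so in this case $v=0$. Either way \eqref{eq:alt} holds, and the proof of Theorem~\ref{thm:main} applies.

For randomized response, $h_i(s)/h_1(s)\ge e^{-\epsilon}$, with equality for all $i\ge2$ at $s=(1,0,\dots,0)$. Hence $\rho=e^{-\epsilon}\lambda_{\max}$.
\end{proof}

Once the mechanism and the ratios $\lambda_2:\dots:\lambda_m$ are fixed, $\rho$ is a positive constant times $1-\lambda_1$. Theorem~\ref{thm:generic} then excludes at most one value of $\lambda_1$.

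\section{Discussion}
We have used the exact law of the remaining voters given $\tau$. In their calculations, Tao et al.\ instead treat the true types of the deleted voters as independent draws from the corresponding columns of $Q$. They set $\Gamma=n\lambda-D$, where $D_i$ counts the draws equal to $i$. Our proof also covers this reading, with the convention that deleting everybody is always allowed, so that the cost is defined. In that case
\[
\Gamma-Qy=nQ(\hat\tau-\tau)+(Qx-D).
\]
Each coordinate of $n(\hat\tau-\tau)$ and of $Qx-D$ has second moment at most $n/4$, and $|Qw|\le|w|$ for all $w$. Hence $\E|M-g(y)|\le\E|\Gamma-Qy|\le m\sqrt n$. This gives Lemma~\ref{lem:margin}, and the rest of Section~\ref{sec:main} is unchanged.

\section{Conclusion}
The formula of Tao et al.\ follows from one variance estimate. Averaging an optimal attack gives the lower bound, and deleting a fixed fraction of each reported type gives the upper bound. The sign condition is needed only to ensure that the program is trivial or has a strictly winning point.

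\end{document}
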